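# The Worst-Case Cost of Communication Delays under Correlated Disturbances: Power Laws for Vehicle Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares optimal distributed and centralized LQG control of a platoon of $M$ vehicles in which information travels one vehicle per time step. Suppose that the spacing policy is constant, only the leader tracks the reference speed, the drag damping is $O(M^{-1/2})$, and the other weights are fixed. Over all spatial correlations of the disturbance forces, the worst ratio of the two optimal costs is then $\Theta(M^{3/10})$. The lower bound holds for all controllers, including nonlinear ones, and a single linear controller matches it without knowing the covariance. The ratio is bounded for independent forces, and its worst case is $\Theta(M^{1/2})$ if the spacings are also disturbed. Under a corresponding weak-drag condition, we determine the dependence on the time gap, the velocity weight and the radio range. With stronger, uniform drag, the ratio for force disturbances can reach order $M^{3/7}$.

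## I. INTRODUCTION

The vehicles of a platoon learn about each other through relayed messages, so news from distant vehicles arrives late. They also drive through the same wind, so their disturbances are correlated. A vehicle that is pushed forward cannot immediately tell whether the whole platoon was pushed or only its own neighborhood. These two events call for very different reactions.

Feyzmahdavian, Alam and Gattami [1] derived the optimal LQG controller for three vehicles with one-step link delays and correlated disturbances. In their example, its cost exceeds the centralized cost by only 0.01%. They proposed longer platoons as future work. Optimal controllers for larger delay networks are now available [2], with particularly explicit formulas for independent disturbances [3]; see also [4] on the role of correlation. These synthesis results do not say how the gap to centralized control grows with the network.

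The closest guarantees are those of Shin et al. [5] and of Zhou and Matias [6]. They show that communication radii logarithmic in the tolerance give nearly centralized performance, independently of network size. Both assume uniform stabilizability and detectability, which can fail for long platoons [7]. On the negative side, the coherence bounds in [8], [9] concern local feedback of prescribed structure, and [10], [11] concern string stability. The work [12] treats proportional feedback with a common delay. Worst-case comparisons with a better-informed controller appear in [13] for limited model information, and in [14] as a synthesis criterion. To our knowledge, the order of the worst-case loss of the *optimal* delayed platoon controller has not been determined.

The main contribution of this paper is to determine that order for the model of [1] under weak drag, and in a range of cases with strong drag. The lower bounds show that no choice of controller extends the near-centralized performance in [1] to all lengths and covariances. The upper bounds show that no covariance is worse than our examples by more than a constant factor.

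We use three established ideas: linearity under partially nested information [15], design through closed-loop responses [16], and spatial diagonalization [17]. Our controller also uses a dyadic decomposition of the Littlewood–Paley type.

Sec. II describes the problem and Sec. III states the results, which are proved in Sec. IV. Sec. V gives examples and Sec. VI concludes.

### Notation

The Euclidean norm is $|\cdot|$, and $\mathbf 1$ is the vector of ones. For a sequence $y$, we write $y'(t)=y(t+1)-y(t)$ and $\|y\|^2=\sum_{t\ge0}|y(t)|^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on the constant $c_0$ of Assumption 1. The matrix $D$ is defined by $(Dv)_i=v_{i-1}-v_i$ for $2\le i\le M$, and $L=D^TD$.

## II. SYSTEM MODEL AND PROBLEM DESCRIPTION

### A. System Model

For $M\ge2$ vehicles, the linearized model of [1] has the form

$$
\begin{aligned}
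v_i(k+1)&=(1-\alpha_i)v_i(k)+f_i(k)+w_i^v(k),&&1\le i\le M,\\
d_i(k+1)&=d_i(k)+v_{i-1}(k)-v_i(k)+w_i^d(k),&&2\le i\le M,
\end{aligned}\tag{1}
$$

where

$$
f_i=(\Gamma d)_i+b_iu_i,\qquad(\Gamma d)_i=\delta_id_i+\gamma_id_{i+1},\qquad d_1=d_{M+1}=0 .
$$

Here $v_i$ and $d_i$ are velocity and spacing deviations, $\alpha_i$ is the drag damping, and $\Gamma$ is the aerodynamic coupling. The local states are $x_1=v_1$ and $x_i=(d_i,v_i)$, and $x(0)=0$.

The disturbance $w(k)$ is zero-mean Gaussian white noise with covariance $W$. We call $W$ a *force covariance* if $w^d=0$ and $w^v$ has a positive definite covariance. In that case we identify $w$ with $w^v$.

Messages travel $\rho\ge1$ vehicles per step. A controller chooses $u_i(k)$ as a measurable function of

$$
\mathcal I_i(k)=\{x_j(s):\ s\ge0,\ |i-j|\le\rho(k-s)\}.
$$

The pattern in [1] is $M=3$, $\rho=1$. For an integer $1\le r\le M$, a controller is *$r$-localized* if, in closed loop, $x_i$ and $u_i$ depend only on disturbances $w_j$ with $|i-j|\le r$, as in [6], [16]. The choice $r=M$ imposes no restriction.

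### B. Cost Function

As in [1], the stage cost is

$$
c(x,u)=q_1v_1^2+\sum_{i=2}^M\Big[q_i^\tau(d_i-\tau v_i)^2+q_i^\Delta(v_{i-1}-v_i)^2+q_i^dd_i^2+\nu v_i^2\Big]+\sum_{i=1}^Mq_i^uu_i^2 .
$$

The time gap $\tau$ and the followers' velocity weight $\nu$ may be small or zero.

**Assumption 1.** For a constant $c_0\ge2$, all $b_i$ and all weights $q$ lie in $[1/c_0,c_0]$. Moreover, $|\delta_i|,|\gamma_i|,\tau,\nu\in[0,c_0]$ and $\alpha_i\in[0,1]$.

This assumption holds throughout. Define

$$
\varepsilon^2=\min\{\tfrac12,\ \tau^2+\nu\},\qquad\eta^2=\varepsilon^2+\frac1M .
$$

We call the drag *weak* if $\alpha_i\le c_0\eta$ for all $i$. Assumption 1 gives

$$
c(x,u)\asymp v_1^2+|Dv|^2+|d|^2+\varepsilon^2|v|^2+|f|^2.\tag{2}
$$

In particular, $c$ is positive definite.

### C. Problem Formulation

The cost of a controller is $\limsup_{H\to\infty}H^{-1}\sum_{k=1}^H\mathbf E\,c(x(k),u(k))$. Let $J_d(W)$ be its infimum over $r$-localized controllers. These may be nonlinear, time-varying and designed for $W$.

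The plant is controllable, so the Riccati equation has a stabilizing solution $X\succ0$. The least total noise-free cost from $x$ is $x^TXx$, and the optimal centralized cost is $J_c(W)=\mathbf{Tr}\{XW\}$. We study

$$
\Pi_f=\sup_{W\text{ force covariance}}\frac{J_d(W)}{J_c(W)},\qquad
\Pi=\sup_{W\succ0}\frac{J_d(W)}{J_c(W)} .
$$

## III. MAIN RESULT

**Theorem 1.** *Suppose that Assumption 1 holds and the drag is weak. Then*

$$
\Pi_f\asymp K:=\max\big\{1,\ (\rho\eta)^{-3/5},\ (r\eta^2)^{-3/8}\big\}.
$$

*The upper bound is achieved by one linear controller that does not depend on $W$. The lower bound is achieved by a force covariance of the form*

$$
W_{ij}=g^2+e^{-|i-j|/\ell}.\tag{3}
$$

Covariance (3) describes a gust common to all vehicles plus turbulence with correlation length $\ell$. For $\tau=\nu=0$, $\rho=1$ and $r=M$, the theorem gives $\Pi_f\asymp M^{3/10}$.

The exponent in this case has an informal explanation. Per vehicle, a centralized controller pays $M^{-1/2}$ for a unit common gust and $\ell^{-1/2}$ for unit turbulence. A distributed controller needs about $\ell$ steps to tell them apart. Reacting earlier costs $1/\ell$ on the gust, and waiting costs $\ell$ on the turbulence. The two ratios, $M^{1/2}/\ell$ and $\ell^{3/2}$, meet at $\ell=M^{1/5}$.

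**Theorem 2.** *Suppose that Assumption 1 holds, the drag is weak and $r=M$. Then*

$$
\Pi\asymp K_1:=\max\{1,(\rho\eta)^{-1}\}.
$$

**Theorem 3.** *Suppose that Assumption 1 holds, $\rho=1$, $r=M$, and $\alpha_i=\alpha\ge\eta$ for all $i$. Then*

$$
\Pi_f\gtrsim K_2:=\min\{\alpha^{-3/2},\ (\alpha/\eta^2)^{3/5}\}.
$$

*If $\tau^2+\nu\ge1/M$, or if $K_2=\alpha^{-3/2}$, then $\Pi_f\asymp K_2$.*

## IV. DERIVATION OF THE BOUNDS

We first reduce the problem to impulse responses and estimate $X$. We then construct the controller and the unfavorable covariance of Theorem 1. Theorems 2 and 3 follow by adapting these steps.

### A. Impulse Responses

A *trajectory* is a noise-free solution of (1) for $t\ge0$, from any initial state. Its cost is $C=\sum_tc(x(t),u(t))$. Given $x(0)$, every displacement sequence $p$ with $p(0)=0$ and $p(1)=v(0)$ defines a trajectory through

$$
v=p',\qquad a=p'',\qquad d=d(0)+Dp,\qquad b_iu_i=a_i+\alpha_iv_i-(\Gamma d)_i.\tag{4}
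$$

All trajectories arise in this way.

A *response* assigns to each disturbance vector $w$ a trajectory with $x(0)=w$, linearly in $w$. Its cost is written $C(w)$. It is *admissible* if $x_i(t)$ and $u_i(t)$ depend only on those $w_j$ with $|i-j|\le\min\{\rho t,r\}$.

**Lemma 1.** *Let $W$ be positive definite or a force covariance. Then $J_d(W)$ is the infimum of $\mathbf E\,C(w)$, $w\sim\mathcal N(0,W)$, over admissible responses. Each admissible response is realized by a linear controller that does not depend on $W$.*

*Proof.* See the appendix. ∎

In particular, $J_d\ge J_c$.

**Remark 1.** For $r=M$, a response is admissible if $u_i(0)$ depends only on $w_i$, and $a_i(t)$ depends only on disturbances within distance $\rho\max\{t,1\}$ of $i$. Indeed, summation shows that $v_i(t)$ has dependence radius at most $\rho t$. For $t\ge1$, both $d_i(t)$ and $d_{i+1}(t)$ then have radius at most $1+\rho(t-1)\le\rho t$ about $i$. The claim for $u_i(t)$ follows from (4).

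### B. State Decomposition

Define

$$
C_0=\|d\|^2+\varepsilon^2\|v\|^2+\|f\|^2,\qquad C_1=\|d\|^2+\eta^2\|v\|^2+\|a\|^2 .
$$

Since $Dv=d'$, relation (2) gives $C\asymp\|v_1\|^2+C_0$. The next lemma spreads the leader's velocity weight over the platoon.

**Lemma 2.** *Consider a square-summable trajectory.*

*a) If $d(0)=0$ or $v(0)=0$, then $\|v_1\|^2\le\|v\|^2/M+2\|d\|\|a\|$.*

*b) Under weak drag, $C_1\lesssim C$. If also $d(0)=0$ or $v(0)=0$, then $C\lesssim C_1$.*

*Proof.* See the appendix. ∎

The path Laplacian $L$ has orthonormal eigenvectors $\phi_m$ with eigenvalues $\sigma_m^2$, where

$$
\sigma_m=2\sin(\theta_m/2)\asymp\theta_m,\qquad\theta_m=\pi m/M,\qquad0\le m<M .
$$

Expand $p,v,a,f$ in this basis, and expand $d$ in the orthonormal basis $D\phi_m/\sigma_m$, $m\ge1$. Hats denote coefficients, with $\hat d_0=0$. Then $C_1$ is a sum of modal costs, and each mode satisfies $\hat v'=\hat a$ and $\hat d'=\sigma\hat v$.

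Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. For $T\ge1$, put $\chi_T(t)=\chi(t/T)$, so that $|\chi_T'|\lesssim T^{-1}$ and $|\chi_T''|\lesssim T^{-2}$. We use two scalar maneuvers. From $(\hat v,\hat d)=(1,0)$,

$$
\hat p(t)=t\chi_T(t)\quad\text{has}\quad C_1\lesssim\sigma^2T^3+\eta^2T+T^{-1}.\tag{5}
$$

From $(\hat v,\hat d)=(0,1)$,

$$
\hat p(t)=\frac{\chi_T(t)-1}{\sigma}\quad\text{has}\quad C_1\lesssim T+\frac{\eta^2T^{-1}+T^{-3}}{\sigma^2}.\tag{6}
$$

Both have zero acceleration for $t\le T$.

**Lemma 3.** *Let $s_m=\sigma_m^{1/2}+\eta$. Under weak drag,*

$$
x^TXx\asymp\sum_{m\ge0}s_m\hat v_m^2+\sum_{m\ge1}\frac{s_m}{\sigma_m}\hat d_m^2 .
$$

*Proof.* For the upper bound, split $x$ into its velocity and spacing parts. Use (5) with $T=3/s_m$ for the first part and (6) with $T=2s_m/\sigma_m$ for the second. Since $s_m\ge\max\{\sigma_m^{1/2},\eta\}$, the modal costs are $\lesssim s_m$ and $\lesssim s_m/\sigma_m$, respectively. Apply Lemma 2b to each part, and then the triangle inequality.

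For the lower bound, take one mode of the optimal trajectory and drop hats and indices. Telescoping gives

$$
v(0)^2\le2\|v\|\|a\|,\qquad d(0)^2\le2\sigma\|d\|\|v\|.\tag{7}
$$

Summation by parts and (7) give

$$
\sigma\|v\|^2=\sum_tv(t)d'(t)\le|v(0)d(0)|+\|d\|\|a\|
\le2\sqrt{\sigma\|v\|^2\,\|d\|\|a\|}+\|d\|\|a\| .
$$

Hence $\sigma\|v\|^2\le6\|d\|\|a\|$, and so $s^2\|v\|^2\lesssim C_1$. By (7), $sv(0)^2+(s/\sigma)d(0)^2\lesssim C_1$. Sum over the modes and use Lemma 2b. ∎

### C. Controller Decomposition

The controller splits a disturbance into spatial scales and delays its reaction to each scale until that component can be computed. Let

$$
F_n(\theta)=\left(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\right)^2,\qquad F_n(0)=1,
$$

be the normalized Fejér kernel. It is a polynomial of degree $n-1$ in $\sigma^2=2-2\cos\theta$. For a power of two $N$, let $n$ range over $1,2,4,\dots,N$, and set

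$$
G_n=F_n-F_{2n}=F_n\sin^2(n\theta/2)\quad(n<N),\qquad G_N=F_N .
$$

Then $G_n\ge0$ and $\sum_nG_n=1$. Substituting $L$ for $\sigma^2$ gives matrices $G_n(L)$, whose entries vanish for $|i-j|\ge\min\{2n,N\}$.

**Lemma 4.** *For $\beta\in\{\frac12,1,\frac32\}$ and $0\le\theta\le\pi$,*

$$
\theta^\beta\sum_nG_n(\theta)n^\beta\lesssim1,\qquad
\sum_nG_n(\theta)n^{-\beta}\lesssim\theta^\beta+N^{-\beta}.
$$

*Proof.* In the first sum, use $\sum G_n=1$ for the terms with $n\theta\le1$. For the others, use $G_n\le(\pi/(n\theta))^2$ and sum a geometric series.

In the second sum, the terms with $n\theta\ge1$ contribute at most $\theta^\beta$, and the term $n=N$ contributes at most $N^{-\beta}$. For the others, use $G_n\le(n\theta/2)^2$ and sum a geometric series. ∎

*Proof of the upper bound in Theorem 1.* Define a length and a time by

$$
\Lambda=\eta^{-2}K^{-8/3}=\min\{\eta^{-2},\rho^{8/5}\eta^{-2/5},r\},\qquad
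T_*=\frac1{\eta K}=K^{1/3}\Lambda^{1/2}.
$$

The definition of $K$ gives

$$
1\le\Lambda\le\min\{\rho T_*,r\},\quad\text{with equality on the right if }K>1.\tag{8}
$$

Let $N$ be the largest power of two not exceeding $\Lambda$, and put $T_n=2K^{1/3}n^{1/2}$. For a force disturbance $w$, use

$$
p(t)=\sum_nt\,\chi_{T_n}(t)\,G_n(L)w.\tag{9}
$$

Then $p(0)=0$ and $p(1)=w$. By (8), $\rho T_n\ge2(\Lambda n)^{1/2}\ge2n$. The $n$th term has no acceleration until $t>T_n$, so Remark 1 applies. Furthermore, $p_i$ has dependence radius at most $N-1$. By (4), $x_i$ and $u_i$ have radius at most $N\le r$. Thus the response is admissible.

In each mode, (9) is a convex combination of the maneuvers (5). By convexity and Lemma 4, the modal cost for unit initial velocity is at most a constant times

$$
\sum_nG_n(\theta_m)\big(\sigma_m^2T_n^3+\eta^2T_n+T_n^{-1}\big)
\lesssim K\sigma_m^{1/2}+\eta^2T_*+T_*^{-1}\lesssim Ks_m .
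$$

Lemmas 2 and 3 give $C(w)\lesssim Kw^TXw$ for every force disturbance $w$. Take expectations and apply Lemma 1. ∎

### D. Lower Bound Derivation

Let $\xi\sim\mathcal N(0,V)$ be a force disturbance with $V_{ij}=e^{-|i-j|/\ell}$.

**Lemma 5.** *Let $T$ and $\ell$ be positive integers with $\min\{\rho T,r\}\le\ell\le M/6$ and $\alpha_iT\le1/4$ for all $i$.*

*a) For the covariance (3) with $g=T^2/\ell$, we have $J_d(W)\gtrsim MT^3/\ell^2$.*

*b) Under weak drag, $\mathbf E\,\xi^TX\xi\lesssim M(\eta+\ell^{-1/2})$.*

*Proof.* With $\zeta=e^{-1/\ell}$, the tridiagonal inverse of $V$ satisfies

$$
(1-\zeta^2)\,y^TV^{-1}y=\zeta|Dy|^2+(1-\zeta)^2|y|^2+\zeta(1-\zeta)(y_1^2+y_M^2).\tag{10}
$$

Note that $\zeta\asymp1$ and $1-\zeta\asymp1/\ell$.

a) Fix an admissible response. Its expected cost is $g^2C(\mathbf 1)+\mathbf E\,C(\xi)$. For $t\le T$, write $p_i(t)=h_i(t)^Tw$. The vector $h_i(t)$ is supported within distance $\ell$ of $i$. Let $P_i(t)=h_i(t)^T\mathbf 1$ be the displacement caused by a unit common gust.

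We first show that drifting with the gust forces spacing errors under turbulence. Since $M\ge6\ell$, each $i$ has a partner $i^*$ with $|i-i^*|=3\ell$. Let $y_j$ equal $1$ for $|j-i|\le\ell$, equal $0$ for $|j-i|\ge2\ell$, and vary linearly in between. Then $(h_i-h_{i^*})^Ty=P_i$, and (10) gives $y^TV^{-1}y\lesssim1$. Two applications of the Cauchy–Schwarz inequality yield

$$
P_i(t)^2\lesssim(h_i-h_{i^*})^TV(h_i-h_{i^*})
=\mathbf E\big(p_i(t)-p_{i^*}(t)\big)^2\le3\ell\sum_j\mathbf E\,d_j(t)^2 .
$$

The expectations refer to the response to $\xi$, and $j$ runs over the gaps between $i$ and $i^*$. Each gap occurs for at most $6\ell$ values of $i$. Therefore

$$
\mathbf E\,C(\xi)\gtrsim\ell^{-2}\sum_i\sum_{t\le T}P_i(t)^2 .
$$

Now let $f_i$ and $v_i$ refer to the response to $\mathbf 1$. By (2), the expected cost is at least a constant times

$$
\sum_i\Big[g^2\sum_{t<T}f_i(t)^2+\ell^{-2}\sum_{t\le T}P_i(t)^2\Big].
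$$

If $\sum_{t<T}f_i(t)^2\ge1/(16T)$, the $i$th bracket is at least $T^3/(16\ell^2)$. Otherwise $\sum_{t<T}|f_i(t)|\le1/4$, and (1) gives

$$
v_i(t)\ge1-\alpha_iT-\tfrac14\ge\tfrac12\qquad(t\le T).
$$

Then $P_i(t)\ge t/2$, and the bracket is at least $T^3/(12\ell^2)$. Lemma 1 completes this part.

b) By (10), $V^{-1}$ dominates a constant multiple of $\ell L+\ell^{-1}I$. Hence $\mathbf E\,\hat\xi_m^2\lesssim\ell/(1+\ell^2\sigma_m^2)$. Lemma 3 and $\mathbf E|\xi|^2=M$ give

$$
\mathbf E\,\xi^TX\xi\lesssim M\eta+\sum_{1\le m\le M/\ell}\ell^{1/2}+\sum_{m>M/\ell}\ell^{-1}(M/m)^{3/2}
\lesssim M(\eta+\ell^{-1/2}).\qquad∎
$$

*Proof of the lower bound in Theorem 1.* Since $J_d\ge J_c$, we may assume $K\ge4c_0$. Take $T=\lfloor T_*\rfloor$ and $\ell=\lceil\Lambda\rceil$. By (8), $\min\{\rho T,r\}\le\ell$. Also,

$$
\alpha_iT\le c_0/K\le\tfrac14,\qquad\ell\le2MK^{-8/3}\le M/6 .
$$

Lemma 5a gives $J_d(W)\gtrsim MT^3/\ell^2\asymp MK\ell^{-1/2}$.

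On the other hand, $g^2\eta\asymp K^{4/3}\eta=\Lambda^{-1/2}$, and $\mathbf 1^TX\mathbf 1\asymp M\eta$ by Lemma 3. Lemma 5b then gives

$$
J_c(W)\lesssim M(g^2\eta+\eta+\ell^{-1/2})\lesssim M\ell^{-1/2}.\qquad∎
$$

**Remark 2.** The model in [1] requires $W\succ0$. Adding small independent spacing noise to a force covariance does not decrease $J_d$, by Lemma 1, and it changes $J_c$ continuously. Our lower bounds therefore hold under that requirement too.

### E. Spacing Disturbances

*Proof of Theorem 2.* For the upper bound, treat $w^v$ by (9), noting that $K\le K_1$ when $r=M$. For $w^d$, choose a power of two $N\ge M$, put $T_n=2K_1(n^{1/2}+\eta n)$, and use

$$
p(t)=\sum_n\big(\chi_{T_n}(t)-1\big)G_n(L)L^\dagger D^Tw^d+1_{\{t=2\}}\Gamma w^d,\tag{11}
$$

where $L^\dagger$ is the pseudoinverse.

For $n<N$, the polynomial $G_n$ is divisible by $\sigma^2$. Hence $G_n(L)L^\dagger D^T$ has dependence radius less than $2n$. The same holds for $n=N$ because $N\ge M$. We have $\rho T_n\ge2n$, and the last term of (11) makes $u(0)=0$. By Remark 1, the response is admissible.

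For $m\ge1$ we have $N^{-1}\le\theta_m$. Convexity, (6) and Lemma 4 bound the modal cost of the sum in (11) by a constant times

$$
\sum_nG_n(\theta_m)\Big[K_1(n^{1/2}+\eta n)+\frac{\eta n^{-1}+n^{-3/2}}{\sigma_m^2}\Big]\lesssim K_1\frac{s_m}{\sigma_m}.
$$

The last term of (11) has $C_1\lesssim|w^d|^2$, and $s_m/\sigma_m\gtrsim1$. Lemmas 2 and 3 and the triangle inequality give $C(w)\lesssim K_1w^TXw$ for all $w$.

For the lower bound, we may assume $M\ge8$. Let $x^\circ$ have $v=0$, with $d_i=1$ if $\min\{i-1,M-i\}>M/4$ and $d_i=0$ otherwise. Then $\sum_id_i\ge M/4$.

In any admissible response to $x^\circ$, we have $v_1(t)=v_M(t)=0$ for $t\le M/(4\rho)$. During this time $\sum_id_i(t)$ is constant, so $|d(t)|^2\ge M/16$. Thus $C(x^\circ)\gtrsim M^2/\rho$. Lemma 3 gives

$$
(x^\circ)^TXx^\circ\lesssim M(M^{1/2}+\eta M)\lesssim\eta M^2 .
$$

Apply Lemma 1 to $W=x^\circ(x^\circ)^T+\beta I$ and let $\beta\downarrow0$. ∎

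### F. Strong Drag

*Proof of Theorem 3.* Put $T_\alpha=K_2^{2/3}$. Then $1\le T_\alpha\le1/\alpha$ and $T_\alpha^{5/2}\le\alpha/\eta^2\le M$.

*Lower bound.* We may assume $T_\alpha\ge4$. Lemma 5a applies with $T=\ell=g=\lfloor T_\alpha/4\rfloor$ and gives $J_d\gtrsim MT$.

Applying no input after a common gust shows that $\mathbf 1^TX\mathbf 1\lesssim M\eta^2/\alpha\le MT^{-5/2}$. Next, raising $\nu$ to $\max\{\nu,\alpha^2\}$ can only increase $X$. It makes the drag weak, with a new value of $\eta$ of order $\alpha$. Lemma 5b therefore gives $\mathbf E\,\xi^TX\xi\lesssim M(\alpha+T^{-1/2})$. Hence $J_c\lesssim MT^{-1/2}$ and $\Pi_f\gtrsim T^{3/2}\asymp K_2$.

*Centralized cost.* Since the drag is uniform, $C_0$ is a sum of modal costs. Consider one mode with $d(0)=0$, and drop hats. For $0<h\le1/2$, put $z=1-h$ and $\mathcal Zy=\sum_tz^ty(t)$. Then $|\mathcal Zy|^2\le\|y\|^2/h$, and the dynamics give

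$$
v(0)=(h+\alpha z)\mathcal Zv-z\mathcal Zf,\qquad h\,\mathcal Zd=\sigma z\,\mathcal Zv .
$$

The choice $h=\alpha/2$ gives $v(0)^2\lesssim\alpha\|v\|^2+\|f\|^2/\alpha$. For $\sigma>0$, the choice $h=\frac14\min\{\sigma^{1/2},\sigma/\alpha\}$ satisfies $h(h+\alpha)\le\sigma$ and gives $hv(0)^2\lesssim\|d\|^2+\|f\|^2$. Since $\varepsilon\le\alpha$, every force disturbance satisfies

$$
w^TXw\gtrsim\sum_m\Big[\frac{\varepsilon^2}{\alpha}+\min\Big\{\sigma_m^{1/2},\frac{\sigma_m}{\alpha}\Big\}\Big]\hat w_m^2.\tag{12}
$$

*Controller.* Replace the factor $t$ in (5) by the coasting displacement

$$
y(t)=\sum_{s<t}(1-\alpha)^s\le\min\{t,1/\alpha\}.
$$

The maneuver $p=\chi_Ty$ has

$$
\begin{aligned}
v(t)&=\chi_T(t+1)(1-\alpha)^t+\chi_T'(t)y(t),\\
f(t)&=\chi_T''(t)y(t+2)+\chi_T'(t)\big(1+(1-\alpha)^{t+1}\big).
\end{aligned}
$$

Its modal cost is therefore $C_0\lesssim\sigma^2T\min\{T,1/\alpha\}^2+\varepsilon^2/\alpha+1/T$.

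Use the response $p(t)=\sum_n\chi_{2n}(t)y(t)G_n(L)w$. Its acceleration differs from the local term $y''(t)w$ only through scales with $2n<t$, and $u(0)=0$. It is admissible by Remark 1. Choose the power of two $N$ as follows.

- If $K_2=\alpha^{-3/2}$, take $N$ so large that $1/N\le\lambda_{\min}(X)$.
- Otherwise take the largest $N\le T_\alpha$. By hypothesis $\varepsilon\asymp\eta$, so $1/N\asymp K_2\varepsilon^2/\alpha$.

In both cases $\min\{n,1/\alpha\}=\min\{n,T_\alpha\}$ for all $n\le N$, and $|w|^2/N\lesssim K_2w^TXw$. We also have $n\min\{n,T_\alpha\}^2\le\min\{T_\alpha^{3/2}n^{3/2},T_\alpha^2n\}$. By convexity and Lemma 4, the modal cost is at most a constant times

$$
\min\{T_\alpha^{3/2}\sigma^{1/2},T_\alpha^2\sigma\}+\varepsilon^2/\alpha+\sigma+1/N .
$$

Since $T_\alpha^2\le K_2/\alpha$, comparison with (12) gives $C_0(w)\lesssim K_2w^TXw$.

*Leader's cost.* Subtract the optimal centralized trajectory from this one, and mark the difference by tildes. It starts from zero, so $\alpha\|\tilde v\|\le\|\tilde f\|$ and $\|\tilde a\|\le2\|\tilde f\|$. Lemma 2a and $\alpha^2M\ge1$ give

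$$
\|\tilde v_1\|^2\le\|\tilde f\|^2+4\|\tilde d\|\|\tilde f\|\lesssim K_2w^TXw .
$$

The centralized trajectory has $\|v_1\|^2\lesssim w^TXw$. Hence $C(w)\lesssim K_2w^TXw$, and Lemma 1 completes the proof. ∎

## V. EXAMPLES

The table lists consequences of Theorems 1–3. Unless a row says otherwise, $\tau=\nu=0$, $\rho=1$, $r=M$, the drag is weak, and the disturbances are forces. Each entry is exact up to constant factors.

| Setting | Worst ratio $J_d/J_c$ |
|---|---|
| Nearest-neighbor relaying | $M^{3/10}$ |
| Radio range $\rho\le\sqrt M$ | $(M/\rho^2)^{3/10}$ |
| Localization radius $r\le M^{1/5}$ | $(M/r)^{3/8}$ |
| Time gap $M^{-1/2}\le\tau\le1$ | $\tau^{-3/5}$ |
| Spacings also disturbed | $M^{1/2}$ |
| Uniform drag $\alpha=M^{-2/7}$, with $\nu=1/M$ | $M^{3/7}$ |
| Uniform drag $\alpha>0$, with $M\ge\alpha^{-7/2}$ | $\alpha^{-3/2}$ |

In the first row, the unfavorable covariance (3) has $\ell\asymp M^{1/5}$ and $g^2\asymp M^{2/5}$. The controller (9) confines each disturbance to $O(M^{1/5})$ vehicles and removes it in $O(M^{1/5})$ steps. Relaying information farther cannot improve the worst-case order. Relaying it faster can: the ratio stays bounded exactly when $\rho$ is at least of order $\sqrt M$.

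For force disturbances, correlation is essential. The response $p(t)=1_{\{t=1\}}w$ is admissible with $r=1$ and has $C(w)\lesssim|w|^2$. A unit force impulse on a single vehicle produces $|d(1)|\ge1$ whatever the input. Thus $J_d(W)\lesssim\mathbf{Tr}\{W\}\lesssim J_c(W)$ for every diagonal force covariance.

The constants have not been optimized. The bounds describe growth rates and are consistent with the three-vehicle computation in [1].

## VI. SUMMARY AND CONCLUSIONS

For the platoon model of [1] with weak drag, we have found the order of the worst-case loss caused by relaying delays. With constant spacing, no velocity weight on the followers and correlated forces, it is $M^{3/10}$. Nonlinear control and knowledge of the covariance do not reduce this order, whereas a larger time gap or radio range does.

Two cases remain open. For strong uniform drag with $\tau^2+\nu<1/M$ and $K_2<\alpha^{-3/2}$, we have proved only the lower bound. Strong drag that varies between vehicles is not covered by the theorems.

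## APPENDIX

### A. Proof of Lemma 1

This is a form of the linearity principle in [15]. We give a proof that covers the average cost and the localization constraint.

Write an admissible response as $(x(t),u(t))=\Phi(t)w$, and consider the closed loop

$$
(x(k),u(k))=\sum_{s<k}\Phi(k-1-s)w(s).
$$

Vehicle $i$ needs $w_j(s)$ only when $|i-j|\le\rho(k-1-s)$. In that case $\mathcal I_i(k)$ contains $x_j(s+1)$, the states of $j$ and its neighbors at time $s$, and $\mathcal I_j(s)$. By induction on $k$, vehicle $i$ can compute $u_j(s)$, and then $w_j(s)$ from (1). This defines a linear $r$-localized controller with average cost $\mathbf E\,C(w)$.

Conversely, take any $r$-localized controller with finite cost $J$. Its signals have finite second moments. Induction on $k$ and localization show that $x_i(k)$ and $u_i(k)$ are functions of

$$
Y=\{w_j(s):\ |i-j|\le\min\{\rho(k-1-s),r\}\}.
$$

Project all signals orthogonally, in $L^2$, onto the closed linear span of the disturbances. This preserves (1) and does not increase the expected stage cost. The projection of a function of $Y$ lies in the span of $Y$, because elements of this Gaussian space that are orthogonal to $Y$ are centered and independent of $Y$.

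The projected signals thus have the form $\sum_{s<k}\Phi_s(k-1-s)w(s)$. Since $W$ is nonsingular on its disturbance space, matching coefficients in (1) shows that each $\Phi_s$ is an admissible response.

Let $j_H$ be the infimum, over admissible responses, of the expected cost of the first $H$ steps. The vectors $w(s)$ are independent, so the expected cost accumulated up to time $H$ is at least $j_1+\dots+j_H$. The sequence $j_H$ is nondecreasing, and hence $\lim_Hj_H\le J$.

For each $H$, choose an admissible response within $1/H$ of $j_H$. For fixed $t$, the matrices $\Phi(t)$ of these responses are bounded, since $c$ and $W$ are positive definite on the relevant spaces. A diagonal subsequence converges to an admissible response whose truncated costs are all at most $J$. This response has $\mathbf E\,C(w)\le J$. ∎

### B. Proof of Lemma 2

a) Averaging the identity $v_1^2-v_i^2=\sum_{j=2}^i(v_{j-1}^2-v_j^2)$ over $i$ gives

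$$
v_1^2-\frac{|v|^2}{M}=(Dv)^TSv,\qquad(Sv)_j=\frac{M-j+1}{M}(v_{j-1}+v_j).
$$

The operator norm of $S$ is at most $2$. Since $Dv=d'$, summation by parts gives

$$
\|v_1\|^2-\frac{\|v\|^2}{M}=-d(0)^TSv(0)-\sum_td(t+1)^TSa(t).
$$

The first term on the right vanishes, and the second is at most $2\|d\|\|a\|$.

b) Under weak drag, $\|f-a\|\le c_0\eta\|v\|$. Together with part a), this gives $C\lesssim C_1$ when $d(0)=0$ or $v(0)=0$.

For the other inequality, let $(A_hy)(t)=h^{-1}\sum_{s=0}^{h-1}y(t+s)$. Then $\|A_hy\|\le\|y\|$ and $\|y-A_hy\|\le(h-1)\|y'\|$. Also,

$$
A_h(v_1-v_i)(t)=\frac1h\sum_{j=2}^i\big(d_j(t+h)-d_j(t)\big).
$$

Consequently,

$$
\|v_i\|\le\|v_1\|+\frac{2\sqrt M}{h}\|d\|+(h-1)\|a_i\| .
$$

Choose $h=\lceil\sqrt M/(2c_0)\rceil$ and take the root mean square over $i$. This gives

$$
\frac{\|v\|}{\sqrt M}\le\|v_1\|+4c_0\|d\|+\frac{\|a\|}{2c_0}
\le\|v_1\|+4c_0\|d\|+\|f\|+\frac\eta2\|v\| .
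$$

Add $\varepsilon\|v\|$ to both sides and use $\eta\le\varepsilon+M^{-1/2}$. Absorbing the last term gives $\eta^2\|v\|^2\lesssim C$. Then also $\|a\|^2\lesssim C$, and hence $C_1\lesssim C$. ∎
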